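# Empirical partially Bayes multiple testing with unrestricted variances: nearly sharp false discovery bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric version of limma estimates the distribution of $n$ unknown variances by maximum likelihood, computes p-values conditional on the sample variances, and applies the Benjamini–Hochberg procedure. Its existing guarantees confine the variances to a compact interval, which excludes limma's own prior. They also require more than $n^{1/2}$ discoveries for random variances and more than $n^{3/4}$ for fixed variances. We prove a finite-sample bound with no assumption on the variances. Let $K$ measure the number of dyadic intervals occupied by the sample variances. When at least $r$ discoveries are made, the excess false discovery rate is $O\{\sqrt{K/r}\,\log(en/K)\}$, for random and fixed variances alike. In particular, the $n^{-1/4}$ compound rate of Ignatiadis and Sen improves to $n^{-1/2}$ up to logarithms, which answers their question. For fixed variances we show that the procedure attains this excess up to logarithmic factors, and that it can fail completely when discoveries are fewer than variance scales. The main tool is an exact identity: the size of any monotone test based on a mean and a sample variance equals the size of a randomized test based on the sample variance alone.

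## 1 Introduction

Consider the hypotheses $H_i:\mu_i=0$, $i=1,\dots,n$, when the data are independent pairs

$$(Z_i,S_i^2)\sim \mathcal N(\mu_i,\sigma_i^2)\otimes\frac{\sigma_i^2}{\nu}\chi^2_\nu ,\qquad \nu\ge1. \tag{1}$$

The means are fixed throughout. In the *hierarchical setting* the variances are iid from an unknown prior $G_*$. In the *compound setting* they are fixed, and $G_*$ denotes their empirical distribution. Ignatiadis and Sen (2025), henceforth IS, study the following nonparametric form of limma (Smyth, 2004).

> **Algorithm 1.**
> 1. Compute the nonparametric maximum likelihood estimator (NPMLE) $\widehat G$ of $G_*$ from $S_1^2,\dots,S_n^2$.
> 2. Set $P_i=\mathbb E_{\widehat G}[\,2\{1-\Phi(|z|/\sigma)\}\mid S^2=s^2]$, evaluated at $(z,s^2)=(Z_i,S_i^2)$.
> 3. Run the procedure of Benjamini and Hochberg (1995, BH) on $P_1,\dots,P_n$ at level $\alpha$.

Write $R$ for the number of discoveries, $\mathrm{FDP}$ for the false discovery proportion, $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$, and $\pi_0=n_0/n$ for the proportion of nulls. The main results of IS, their Theorems 17 and 17\*, give for every $r\in[1,n]$

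$$\mathrm{FDR}\le \mathbb P(R<r)+\begin{cases}\pi_0\alpha+Cn^{1/2}(\log n)^{5/2}/r&\text{(hierarchical)},\\ \alpha+Cn^{3/4}(\log n)^{5/4}/r&\text{(compound)}.\end{cases}\tag{2}$$

They assume that $\nu\ge2$, that the variances lie in a compact subinterval of $(0,\infty)$, and that the NPMLE is constrained to a compact interval containing it. The constant depends on that interval. IS ask whether the slower compound rate is real, and they leave the regime $r\le n^{1/2}$ open.

We remove these assumptions and determine the worst-case excess up to logarithms. Let $K$ be the quantity defined in (7), which is within a constant factor of the expected number of dyadic intervals containing a sample variance. Put $\Delta=K\log^2(en/K)$. Theorems 7 and 7\* state that

$$\mathrm{FDR}\le \mathbb P(R<r)+\alpha+C\left(\sqrt{\frac{\alpha\Delta}{r}}+\frac{\Delta}{r}\right),\tag{3}$$

where $C$ depends only on $\nu$. In the hierarchical setting the leading term is $\pi_0\alpha$ and the bound is two-sided.

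**Comparison with the existing guarantees.** Under the assumptions of IS, $\Delta=O(\log^3n)$. With $r=n\kappa$, the bounds compare as follows.

| | Excess FDR | Tends to zero when |
|---|---|---|
| IS, hierarchical | $(\log n)^{5/2}/(n^{1/2}\kappa)$ | $r\gg n^{1/2}(\log n)^{5/2}$ |
| IS, compound | $(\log n)^{5/4}/(n^{1/4}\kappa)$ | $r\gg n^{3/4}(\log n)^{5/4}$ |
| This paper, both settings | $(\log n)^{3/2}/(n\kappa)^{1/2}$ | $r\gg(\log n)^3$ |

The last row also holds for the unconstrained NPMLE, for $\nu=1$, and for limma's inverse $\chi^2$ prior. With dense signals, asymptotic control holds for every prior on $(0,\infty)$ (Corollary 8).

**Comparison with the worst case.** For $\nu\ge2$ we construct fixed variances for which Algorithm 1 exceeds $\alpha$ by $\sqrt{\Delta/r}$, up to logarithmic factors (Theorem 10). Some condition on the number of discoveries is also necessary. Under the global null, one variance that is $\log n$ times the others keeps the FDR above a constant that does not depend on $\alpha$. Many groups of this kind drive it to one (Theorem 9).

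### 1.1 Related work

Partially Bayes inference is due to Cox (1975), and Lu and Stephens (2016) proposed an earlier nonparametric limma. The closest work after IS is that of Nandy, Ling and Ignatiadis (2026). They allow a variance trend and prove asymptotic control for compactly supported priors and dense signals. Roquain and Verzelen (2022) study the cost of estimating the null distribution in a different model.

The oracle p-values in the compound setting are valid only on average (Armstrong, 2022). Barber and Samworth (2026) prove $\mathrm{FDR}\le1.93\alpha$ for independent p-values of this kind. Ignatiadis and Roquain (2026) obtain finite-sample control by recalibrating moderated t-statistics through group randomization. Neither result covers the plug-in p-values of Algorithm 1.

Our Hellinger bound follows the entropy method of Ghosal and van der Vaart (2001), Zhang (2009) and IS, with van de Geer's (1996) bounded likelihood ratio for convex models. Proposition 1 combines Craig's (1991) formula for the Gaussian tail with the representation of posterior Laplace transforms by shifted marginal densities (Efron, 2011; see Zhao and Sugasawa, 2026, for unknown variances). We have not found Theorem 2, or the lower bounds, in earlier work.

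## 2 Partially Bayes p-values under a misspecified prior

Set $a=\nu/2$ and

$$\tau_i=\sigma_i^{-2},\qquad X_i=aS_i^2,\qquad Y_i=(Z_i-\mu_i)^2/2 .$$

Given $\tau_i=\tau$, the variables $X_i$ and $Y_i$ are independent gamma variables with rate $\tau$ and shapes $a$ and $1/2$. We regard priors as distributions of $\tau$, and write $Q_\tau$ and $Q_G$ for the laws of $(X,Y)$. Let $\Psi(y)=2\{1-\Phi(\sqrt{2y})\}$ and

$$p_\tau(x)=\frac{\tau^ax^{a-1}e^{-\tau x}}{\Gamma(a)},\quad f_G=\int p_\tau\,dG,\quad N_G(x,y)=\int p_\tau(x)\Psi(\tau y)\,dG(\tau).$$

The p-value function is $P_G(y\mid x)=N_G(x,y)/f_G(x)$, so that $P_i=P_{\widehat G}(Z_i^2/2\mid X_i)$. Let $F_G$ be the measure with density $f_G$, and put $h(G,G')=\|\sqrt{f_G}-\sqrt{f_{G'}}\|_{L^2}$. A subscript $*$ refers to $G_*$.

The function $P_G(y\mid x)$ is continuous and strictly decreasing in $y$. It is nondecreasing in $x$, because the posterior of $\tau$ decreases in likelihood ratio order as $x$ grows (see IS, Proposition 4). Thus for $0<t<1$ the rejection region is

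$$A_{G,t}=\{P_G(y\mid x)\le t\}=\{y\ge c_{G,t}(x)\},$$

with $c_{G,t}$ positive and nondecreasing. For every Borel set $E$,

$$Q_G(A_{G,t}\cap\{x\in E\})=tF_G(E).\tag{4}$$

Proposition 11 of IS expresses $P_G$ through the marginal density with $\nu+1$ degrees of freedom, from which we have no sample. The extra degree of freedom can be avoided.

**Proposition 1.** Let $g_G(x)=x^{1-a}f_G(x)$. For every prior $G$,

$$P_G(y\mid x)=\frac2\pi\int_0^{\pi/2}\frac{g_G(x+y/\sin^2\vartheta)}{g_G(x)}\,d\vartheta .\tag{5}$$

Integrating (5) along the boundary of a rejection region gives an unbiased estimator of its size that uses $X$ alone. For a monotone boundary this estimator takes values in $[0,1]$.

**Theorem 2.** Let $c:(0,\infty)\to(0,\infty)$ be nondecreasing, let $E$ be a Borel set, and let $A=\{x\in E,\ y\ge c(x)\}$. There is a function $\psi_A:(0,\infty)\to[0,1]$ such that $Q_G(A)=\int\psi_Af_G$ for every $G$. Consequently,

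$$\big|\sqrt{Q_G(A)}-\sqrt{Q_{G'}(A)}\big|\le h(G,G').\tag{6}$$

Inequality (6) also holds when $c$ takes values in $[0,\infty]$.

Both results are proved in Supplement B. Taking $A=A_{G',t}$ gives the following.

**Corollary 3.** If a null p-value $P$ is computed with prior $G'$ when the true prior is $G$, then

$$\sup_{0<t<1}\big|\sqrt{\mathbb P_G(P\le t)}-\sqrt t\,\big|\le h(G,G').$$

The relative calibration error is therefore small whenever $t\gg h^2$. An additive error bound of order $h$ is informative only for $t\gg h$.

## 3 Empirical partially Bayes multiple testing with an arbitrary prior

The proofs for this section and the next are in Supplement C.

### 3.1 Nonparametric maximum likelihood without a support constraint

Let $I_j=[2^j,2^{j+1})$. In either setting, define

$$K=\sum_{j\in\mathbb Z}\min\{1,\,nF_*(I_j)\}\in[1,n],\qquad \Delta=K\log^2(en/K).\tag{7}$$

**Proposition 4.** The expected number of intervals $I_j$ containing some $X_i$ lies between $(1-1/e)K$ and $K$. Moreover:

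a. If $\int(\tau^\epsilon+\tau^{-\epsilon})\,dG_*\le A$ for some $\epsilon>0$, then $\Delta\le C(\nu,\epsilon,A)\log^3(en)$.

b. If $G_*$ has at most $M\le n$ support points, then $\Delta\le C(\nu)M\log^3(en/M)$.

c. For every fixed $G_*$, $\Delta/n\to0$ as $n\to\infty$.

Part (a) includes compactly supported, inverse $\chi^2$ and lognormal priors.

The upper bounds use only one property of the estimator:

$$\frac1n\sum_{i=1}^n\frac{f_*(X_i)}{f_{\widehat G}(X_i)}\le1.\tag{8}$$

This is the first-order condition in the direction of $G_*$. It holds for a likelihood maximizer over any convex class containing $G_*$, so it covers both the unconstrained NPMLE and the constrained one of IS. We assume (8) throughout Sections 3 and 4, and every constant $C$ in the theorems of these sections depends only on $\nu$.

**Theorem 5.** In either setting, $h^2(\widehat G,G_*)\le C\Delta/n$ with probability at least $1-Ce^{-\Delta}$.

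Since $\Delta\ge\min\{\log^2(en),n\}$, the exceptional probability is at most $C/n$.

### 3.2 Benjamini–Hochberg with the estimated p-values

Let $V(t)$ be the number of nulls with $P_i\le t$. Corollary 3 concerns a fresh observation, whereas $P_i$ reuses a sample variance that entered $\widehat G$. This reuse does not change the order of the error.

**Theorem 6.** In the hierarchical setting, for every prior and all means, with probability at least $1-Ce^{-\Delta}$,

$$\sup_{t\in[0,1]}\big|\sqrt{V(t)}-\sqrt{n_0t}\,\big|\le C\sqrt\Delta .$$

BH rejects exactly the hypotheses with $P_i\le\alpha R/n$. Evaluating Theorem 6 at this threshold gives our main result.

**Theorem 7.** In the hierarchical setting, for every prior, all means, $\alpha\in(0,1)$ and $r\in[1,n]$,

$$\mathbb E\,|\mathrm{FDP}-\pi_0\alpha|\le C\left(\sqrt{\frac{\alpha\Delta}r}+\frac\Delta r\right)+\mathbb P(R<r).$$

By Jensen's inequality, the left side dominates $|\mathrm{FDR}-\pi_0\alpha|$. It also dominates the expected excess of the FDR conditional on the sample variances, which is the other quantity bounded in Theorem 17 of IS.

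**Corollary 8.** Fix any prior $G_*$ on $(0,\infty)$. Suppose that for some $t\in(0,1)$ the oracle p-values satisfy

$$\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb P\{P_{G_*}(Z_i^2/2\mid X_i)\le t\}>t/\alpha .$$

Then $\mathbb E|\mathrm{FDP}-\pi_0\alpha|\to0$.

## 4 Multiple testing in the compound setting

Now the variances are fixed, and they may be related to the means in any way.

**Theorem 6\*.** For all means and variances, with probability at least $1-Ce^{-\Delta}$,

$$\sqrt{V(t)}\le\sqrt{nt}+C\sqrt\Delta\quad\text{for all }t\in[0,1].$$

In particular, $\mathbb E\sup_t\{V(t)/n-t\}\le C\sqrt{\Delta/n}$. For bounded variances this is $O\{(\log n)^{3/2}n^{-1/2}\}$, compared with $O\{(\log n)^{5/4}n^{-1/4}\}$ in Proposition 15\* of IS. The slower rate is thus a feature of their proof.

**Theorem 7\*.** For all means and variances, $\alpha\in(0,1)$ and $r\in[1,n]$,

$$\mathrm{FDR}-\alpha\le\mathbb E(\mathrm{FDP}-\alpha)_+\le C\left(\sqrt{\frac{\alpha\Delta}r}+\frac\Delta r\right)+\mathbb P(0<R<r).$$

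## 5 Lower bounds

In this section $\nu\ge2$, the NPMLE is unconstrained, and $n=mB$ for integers $m,B$. Given $\eta>0$, a *$(B,r,\eta)$-configuration* is a choice of fixed parameters with at most $2B$ distinct variances, exactly $r$ nonzero means, and $\mathbb P(R<r)\le\eta$. Proposition 4b and Theorem 7\* show that every such configuration with $r\ge1$ has

$$\mathrm{FDR}\le\alpha+C(\log m)^{3/2}\sqrt{B/r}+\eta .\tag{9}$$

Control can fail when $r$ is small relative to $B$.

**Theorem 9.** There is $c=c(\nu)>0$ with the following property. Let $\alpha\in(0,1)$, $m\ge m_0(\nu,\alpha)$, $B\ge1$, $0\le r\le n/2$ and $\eta>0$. Some $(B,r,\eta)$-configuration has

$$\mathrm{FDR}\ge(1-e^{-cB})\,\frac{cB}{cB+r}.$$

For $B=1$ and $r=0$, one may take $\sigma_1^2=\log n$ and $\sigma_2^2=\dots=\sigma_n^2=1$.

Thus the worst-case FDR tends to one when $B\to\infty$ and $r\ll B$, while (9) gives control when $r\gg B\log^3m$. The next result shows that the square root in (9) is also correct.

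**Theorem 10.** There is $C=C(\nu,\alpha)$ with the following property. Let $m\ge C$, $B\ge1$, $\eta>0$ and $B(\log m)^C\le r\le n(\log m)^{-C}$. Some $(B,r,\eta)$-configuration has

$$\mathrm{FDR}\ge\alpha+C^{-1}(\log m)^{-7\nu}\sqrt{B/r}.$$

Errors of order $\sqrt{B/r}$ do not cancel in expectation here. The NPMLE can spread out a point mass of $G_*$, but it cannot concentrate it further. We place a point mass at the variance for which the null rejection probability is largest. Spreading that mass lowers the estimated size of the rejection region, and the procedure responds by enlarging the region. The proofs are in Supplement D.

## 6 Discussion

The cost of estimating the variance prior is governed by the ratio of variance scales to discoveries. Both can be assessed from the data, although our constants are not suitable for numerical use. Corollary 3 applies to any working prior, including a parametric one. It gives a bound with constant one in support of the sample-variance histogram diagnostic recommended by IS.

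The upper and lower bounds differ by powers of a logarithm, and we do not know whether $r/K\to\infty$ alone suffices for control. The lower bounds concern Algorithm 1 with fixed variances, and they place no limit on other procedures. We also do not analyze the grid approximation used to compute the NPMLE.

---

# Supplement

## A General remarks on proofs and notation

Constants $C,c>0$ may change from line to line. They depend only on $\nu$, except in Proposition 4a and in Section D.3, where dependence on $\alpha$ is allowed.

If $U$ is a sum of independent $[0,1]$-valued variables, Bernstein's inequality gives

$$\mathbb P\big(|\sqrt U-\sqrt{\mathbb EU}|>\sqrt{2s}\big)\le2e^{-s}.\tag{S1}$$

The function $g_G(x)=\Gamma(a)^{-1}\int\tau^ae^{-\tau x}dG$ is decreasing, so

$$x^ag_G(x)\le CF_G([x/2,x)).\tag{S2}$$

The unconstrained NPMLE exists for all $\nu\ge1$, since $\tau\mapsto p_\tau(x)$ is continuous and vanishes at $0$ and $\infty$. For $\nu\ge2$ we use the following facts (IS, Proposition 6 and its proof; see also Lindsay, 1983). The NPMLE is unique, it is supported on $\tau\ge a/\max_iX_i$, and

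$$D(\tau):=\frac1n\sum_i\frac{p_\tau(X_i)}{f_{\widehat G}(X_i)}\le1\quad\text{for all }\tau>0,\ \text{with equality on the support of }\widehat G.\tag{S3}$$

For $a\ge1$, the hazard rate of $p_\tau$ is nondecreasing and at most $\tau$. Hence $\mathbb P_\tau(X>x)\ge e^{-\tau x}$ and $\mathbb E_\tau[X\mid X>x]\le x+a/\tau$.

## B Proofs for Section 2

### B.1 Proof of Proposition 1

For $y>0$ let

$$k(w,y)=\frac{\sqrt y}{\pi w\sqrt{w-y}},\qquad w>y.$$

This is the density of $y/\sin^2\vartheta$ for $\vartheta$ uniform on $(0,\pi/2)$. Craig's formula reads

$$\Psi(\tau y)=\int_y^\infty e^{-\tau w}k(w,y)\,dw.\tag{S4}$$

To verify it, note that both sides equal one at $\tau=0$ and have derivative $-\sqrt{y/(\pi\tau)}\,e^{-\tau y}$. Multiplying by $p_\tau(x)$ and integrating over $G$ gives

$$N_G(x,y)=x^{a-1}\int_y^\infty g_G(x+w)\,k(w,y)\,dw,\tag{S5}$$

which is (5). ∎

### B.2 Proof of Theorem 2

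We have $Q_G(A)=\int_EN_G(x,c(x))\,dx$. By (S5) and Tonelli's theorem, this equals $\int\psi_Af_G$, where

$$\psi_A(u)=\int_{\{x\in E:\ x+c(x)<u\}}(x/u)^{a-1}\,k(u-x,c(x))\,dx\ \ge0 .$$

Fix $u$ for which $\{x:x+c(x)<u\}$ is nonempty, and write its supremum as $u-y$. If $x\le x'$ both belong to this set, then $c(x)\le c(x')<u-x'$. Hence $0<c(x)\le y$ on the set.

The function $k(w,\cdot)$ is increasing on $(0,w)$. Also $(x/u)^{a-1}\le(x/u)^{-1/2}$, because $a\ge1/2$. Substituting $w=u-x$ and then $v=1/w$,

$$\psi_A(u)\le\frac{\sqrt{uy}}\pi\int_y^u\frac{dw}{w\sqrt{(w-y)(u-w)}}=\frac1\pi\int_{1/u}^{1/y}\frac{dv}{\sqrt{(1/y-v)(v-1/u)}}=1.$$

Inequality (6) is now the reverse triangle inequality in $L^2(\psi_A\,du)$. If $c$ takes values in $[0,\infty]$, truncate it to $[\delta,1/\delta]$ and let $\delta\to0$. ∎

## C Proofs for Sections 3 and 4

### C.1 Proof of Proposition 4

The probability that $I_j$ is occupied lies between $1-e^{-nF_*(I_j)}$ and $\min\{1,nF_*(I_j)\}$. This proves the first claim.

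(a) With $\epsilon'=\min(\epsilon,1/4)$, the moments $\int x^{\pm\epsilon'}dF_*$ are bounded. Thus $F_*(I_j)\le C2^{-\epsilon'|j|}$ and $K\le C\log(en)$.

(b) The variable $\tau X$ lies in $[2^{-J},2^J]$ except with probability $C2^{-J/2}$. So $K\le M(2J+2)+Cn2^{-J/2}$, and a suitable $J$ gives $K\le CM\log(en/M)$. If $K\ge M$, use $\Delta\le K\log^2(en/M)$. If $K<M$, use the fact that $x\log^2(en/x)$ is increasing on $[1,n]$ up to a factor $4/e$.

(c) By dominated convergence, $K/n=\sum_j\min\{1/n,F_*(I_j)\}\to0$. ∎

### C.2 A partition of the set of priors

Let $\mathcal J=\{j:nF_*(I_j)\ge1\}$ and $\Omega=\bigcup_{j\in\mathcal J}I_j$. Then $|\mathcal J|\le K$ and $F_*(\Omega^c)\le K/n$.

**Lemma S1.** The set of all priors can be split into at most $e^{C\Delta}$ deterministic cells with the following property. For each $G_0$ there are functions $\eta_0,\eta_1\ge0$ with

$$\int\eta_0\le C\Delta/n,\qquad\int\eta_1\le C\Delta/n+CF_{G_0}(\Omega^c),$$

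such that, for all $G$ in the cell of $G_0$, $x\in\Omega$ and $y\ge0$,

$$|f_G(x)-f_{G_0}(x)|\le\eta_0(x),\qquad|N_G(x,y)-N_{G_0}(x,y)|\le\eta_1(x).$$

*Proof.* Expanding $e^{-\tau x}$ about $x=2^{j+1}$ gives

$$2^{aj}g_G(x)=\sum_{k\ge0}\gamma_{jk}\,(2-2^{-j}x)^k,\qquad0<x\le2^{j+1},$$

with coefficients $\gamma_{jk}=\gamma_{jk}(G)\ge0$. Evaluate this at $x=2^{j-1}$, apply (S2), and sum over $j$ to get $\sum_{j,k}(3/2)^k\gamma_{jk}\le C$. Let $d=\lceil3\log(en/K)\rceil$ and $\rho_j=\sum_{k\ge d}\gamma_{jk}$. Then $\sum_j\rho_j\le CK/n$.

Let $\mathcal J^+=\mathcal J\cup(\mathcal J+1)$. Put two priors in the same cell if they share the integers $\lfloor n\gamma_{jk}\rfloor$ and $\lfloor n\rho_j\rfloor$ for all $j\in\mathcal J^+$ and $k<d$. These are at most $p=\lceil2K(d+1)\rceil$ nonnegative integers with sum at most $Cn$. The number of cells is therefore at most $\{e(1+Cn/p)\}^p\le e^{C\Delta}$.

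On the closure of $I_j$ we have $0\le2-2^{-j}x\le1$. There, for $j\in\mathcal J^+$ and $G$ in the cell of $G_0$,

$$2^{aj}|g_G-g_{G_0}|\le\delta_j:=(d+1)/n+\rho_j(G_0),$$

and $\sum_{j\in\mathcal J^+}\delta_j\le C\Delta/n$. Define

$$\eta_0(x)=x^{a-1}\sum_{j\in\mathcal J^+}\delta_j2^{-aj}\mathbf 1\{x<2^{j+1}\},$$

$$\eta_1(x)=\eta_0(x)+x^{a-1}\sum_{j\in\mathcal J^+\setminus\mathcal J}g_{G_0}(2^{j+1})\mathbf 1\{x<2^{j+1}\}.$$

The integral bounds follow from (S2), and the bound on $f_G-f_{G_0}$ is immediate.

By (S5), it remains to show that $x^{a-1}|g_G(u)-g_{G_0}(u)|\le\eta_1(x)$ for $u\ge x$, $x\in\Omega$. This is clear if $u\in I_j$ for some $j\in\mathcal J^+$. Otherwise let $j$ be the smallest index outside $\mathcal J$ with $2^j>x$. Then $j\in\mathcal J^+\setminus\mathcal J$ and $u\ge2^{j+1}$. By monotonicity, both $g_G(u)$ and $g_{G_0}(u)$ lie in $[0,\,g_{G_0}(2^{j+1})+\delta_j2^{-aj}]$. ∎

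### C.3 Proof of Theorem 5

In both settings the $X_i$ are independent and their average law is $F_*$. Put

$$\phi_G=\frac{f_*-f_G}{f_*+f_G}\in[-1,1],\qquad T(G)=\int\frac{(f_*-f_G)^2}{f_*+f_G}.$$

Then $\int\phi_Gf_*=T(G)/2$, $\int\phi_G^2f_*\le T(G)$ and $h^2(G,G_*)\le T(G)$. Since $(u-1)/(u+1)\le(u-1)/2$ for $u>0$, condition (8) gives $\sum_i\phi_{\widehat G}(X_i)\le0$.

Choose a representative $G_0$ in each cell. Let $\chi=\min(1,\eta_0/f_*)$ on $\Omega$ and $\chi=1$ elsewhere. Throughout the cell $|\phi_G-\phi_{G_0}|\le2\chi$, and $n\int\chi f_*\le C\Delta$. By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-\Delta}$ every cell satisfies

$$\sum_i\chi(X_i)\le C\Delta,\qquad\sum_i\phi_{G_0}(X_i)\ge nT(G_0)/4-C\Delta .$$

For the cell containing $\widehat G$ this forces $nT(G_0)\le C\Delta$. Hence $T(\widehat G)\le T(G_0)+4\int\chi f_*\le C\Delta/n$. ∎

### C.4 Proof of Theorems 6 and 6\*

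Let $\mathcal I$ be the set of nulls in the hierarchical setting, and let $\mathcal I=\{1,\dots,n\}$ in the compound setting. Write $U(A)=\#\{i\in\mathcal I:(X_i,Y_i)\in A\}$. For deterministic $A$, this is a sum of independent indicators with mean $|\mathcal I|Q_*(A)$. Moreover $V(t)\le U(A_{\widehat G,t})$, with equality in the hierarchical setting. It suffices to prove

$$\big|\sqrt{U(A_{\widehat G,t})}-\sqrt{|\mathcal I|t}\,\big|\le C\sqrt\Delta\qquad\text{for }t\in\{1/n,\dots,(n-1)/n\}.\tag{S6}$$

Monotonicity in $t$ then covers $[0,1]$, at the cost of adding a constant to the right side.

Let $\mathcal C$ be a cell that meets the Hellinger ball of Theorem 5, and fix $G_0$ in the intersection. Then $F_{G_0}(\Omega^c)\le2F_*(\Omega^c)+2h^2(G_0,G_*)\le C\Delta/n$, so $\int\eta_1\le C\Delta/n$. Define

$$c^-=\inf_{G\in\mathcal C}c_{G,t},\qquad c^+=\sup_{G\in\mathcal C}c_{G,t},\qquad A^\pm=\{x\in\Omega,\ y\ge c^\pm(x)\}.$$

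Both boundaries are deterministic and nondecreasing.

For $G\in\mathcal C$ and $x\in\Omega$, the identity $N_G(x,c_{G,t}(x))=tf_G(x)$ and Lemma S1 give

$$|N_{G_0}(x,c_{G,t}(x))-tf_{G_0}(x)|\le\eta_0(x)+\eta_1(x).$$

Since $N_{G_0}(x,\cdot)$ is continuous on $[0,\infty]$, the same bound holds with $c^\pm$ in place of $c_{G,t}$. Integration over $\Omega$ yields $|Q_{G_0}(A^\pm)-t|\le C\Delta/n$. Theorem 2 then gives

$$\big|\sqrt{Q_*(A^\pm)}-\sqrt t\,\big|\le C\sqrt{\Delta/n}.$$

There are at most $2ne^{C\Delta}\le e^{C'\Delta}$ such sets. By (S1), with probability at least $1-Ce^{-\Delta}$ they all satisfy $|\sqrt{U(A^\pm)}-\sqrt{|\mathcal I|t}|\le C\sqrt\Delta$, and $\#\{i:X_i\notin\Omega\}\le C\Delta$. On the event of Theorem 5, $\widehat G$ belongs to one of the cells considered. For that cell,

$$U(A^+)\le U(A_{\widehat G,t})\le U(A^-)+\#\{i:X_i\notin\Omega\}.$$

This proves (S6). ∎

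### C.5 Proof of Theorems 7 and 7\* and Corollary 8

If $R\ge r$, then $\mathrm{FDP}=V(\alpha R/n)/R$. On the event of Theorem 6 it follows that $|\sqrt{\mathrm{FDP}}-\sqrt{\pi_0\alpha}|\le C\sqrt{\Delta/r}$, and so

$$|\mathrm{FDP}-\pi_0\alpha|\le C\big(\sqrt{\alpha\Delta/r}+\Delta/r\big).$$

The exceptional event has probability at most $C/n\le C\Delta/r$. This proves Theorem 7. Theorem 7\* follows in the same way from Theorem 6\*, since $\mathrm{FDP}=0$ when $R=0$.

For Corollary 8, Proposition 4c and Theorem 5 give $h(\widehat G,G_*)\to0$ in probability. The functions $g_G$ are nonnegative and decreasing, and $g_{G_*}$ is continuous and vanishes at infinity. Hence $g_{\widehat G}\to g_{G_*}$ uniformly on each $[x_0,\infty)$, $x_0>0$, in probability. By (5), $P_{\widehat G}(y\mid x)\to P_{G_*}(y\mid x)$ uniformly over $y$ and over $x$ in compact sets.

Thus, for $t'$ slightly larger than $t$, at least $nt'/\alpha$ of the $P_i$ are at most $t'$, with probability tending to one. In that case $R\ge nt'/\alpha$. Apply Theorem 7 with $r=nt'/\alpha$. ∎

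## D Proofs for Section 5

Write $\ell=\log m$. For a problem with $m$ units and two distinct variances, $\ell^2\le\Delta\le C\ell^3$ when $m$ is large. By Theorem 5,

$$h^2(\widehat G,G_*)\le C\ell^3/m\quad\text{with probability at least }1-Ce^{-\ell^2}.\tag{S7}$$

### D.1 Separated blocks

Take $B$ independent copies of a block of $m$ units. Give $r$ specified units the mean $\rho$ and all others the mean zero. Then multiply the $Z_i$ and $S_i$ in block $k$ by $\rho^{k/2}$.

**Lemma S2.** As $\rho\to\infty$, the non-null p-values tend to zero almost surely. Each null p-value tends to the p-value computed from its own block alone. Hence $\mathbb P(R<r)\to0$, and the FDR tends to that of BH applied to the limiting p-values.

*Proof.* Let $X_{ki}$ be the data before rescaling, and let $\widehat G_k$ be the NPMLE of block $k$ before rescaling. Along a subsequence of any sequence $\rho\to\infty$, the image of $\widehat G$ under $\tau\mapsto\rho^k\tau$ has a vague limit $\Gamma_k$ on $(0,\infty)$, for each $k$. The masses satisfy $\sum_k|\Gamma_k|\le1$, since compact sets on different scales are eventually disjoint.

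The functions $\tau\mapsto p_\tau(x)\Psi(\tau y)$ vanish at $0$ and $\infty$, so their integrals converge. Compare $\widehat G$ with the equally weighted mixture of the rescaled $\widehat G_k$. This gives

$$\prod_{k,i}B^{-1}f_{\widehat G_k}(X_{ki})\le\prod_{k,i}f_{\Gamma_k}(X_{ki})\le\prod_{k,i}|\Gamma_k|f_{\widehat G_k}(X_{ki}).$$

The arithmetic–geometric mean inequality and uniqueness of the NPMLE force $\Gamma_k=\widehat G_k/B$. The limits of the p-values follow. Almost surely no limit equals a BH critical value, so the rejection set converges too. ∎

It is therefore enough to prove each lower bound, with some slack, for the limiting p-values. For these, $\mathrm{FDP}=1-r/R$ whenever $R>0$.

### D.2 Proof of Theorem 9

Use a block with $\tau_1=1/\ell$ and $\tau_2=\dots=\tau_m=1$, in which unit 1 is null. We show that $\mathbb P(P_1\le m^{-2})\ge c_0>0$ for large $m$.

**Step 1: a lower bound on $f_{\widehat G}$.** By (S7), with probability tending to one, $\int|f_{\widehat G}-p_1|\le\epsilon:=C\ell^{3/2}m^{-1/2}$. The ratio $f_{\widehat G}/p_1=\int\tau^ae^{(1-\tau)x}d\widehat G$ is convex. It is within $C\epsilon$ of one at some point in each of $[1,2]$, $[3,4]$, $[5,6]$ and $[7,8]$. Extrapolating the chords through the first two and the last two points bounds it below by $1-C\epsilon(1+x)$. Hence

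$$f_{\widehat G}\ge(1-m^{-1/3})\,p_1\quad\text{on }(0,2\ell].\tag{S8}$$

**Step 2: excluding small support points.** Let $N(x)=\#\{i\ge2:X_i>x\}$ and define $\bar x$ by $\mathbb EN(\bar x)=1$. Then $\log(m-1)\le\bar x\le2\ell$. The hazard bound gives $\mathbb EN(x)\le e^{\bar x-x}$ for $x\le\bar x$, and the reverse inequality for $x\ge\bar x$. Thus

$$U=\int_0^{\bar x}e^{3(x-\bar x)/4}\,|N(x)-\mathbb EN(x)|\,dx$$

has $\mathbb EU\le4$. Since $\mathbb P\{N(\bar x)=0\}\ge1/3$, the event $\{N(\bar x)=0,\ U\le24\}$ has probability at least $1/6$. The independent event $\{X_1\le\bar x,\ Y_1\ge60\ell\}$ has probability bounded away from zero. Work on the intersection of these two events with (S8).

For $\tau\le1/30$ let $w_\tau(x)=p_\tau(x)/p_1(x)=\tau^ae^{(1-\tau)x}$. Integration by parts gives

$$\sum_{i\ge2}w_\tau(X_i)-(m-1)=(1-\tau)\int_0^\infty w_\tau\,(N-\mathbb EN)\le(1-\tau)\,w_\tau(\bar x)\,(24-1/\tau).$$

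As $w_\tau(X_1)\le w_\tau(\bar x)$, we obtain $\sum_iw_\tau(X_i)\le m-w_\tau(\bar x)$.

Suppose such a $\tau$ were a support point of $\widehat G$. Then $\tau\ge a/\bar x$, and so $w_\tau(\bar x)\ge m^{9/10}$ for large $m$. By (S8),

$$D(\tau)\le\frac{1-m^{-1/10}}{1-m^{-1/3}}<1,$$

contradicting (S3). All support points therefore exceed $1/30$, and $P_1\le\Psi(Y_1/30)\le e^{-2\ell}=m^{-2}$.

**Step 3: combining blocks.** Place the non-nulls among the units with $\tau=1$. With probability at least $1-e^{-c_0B/8}$, at least $c_0B/2$ null p-values are at most $m^{-2}$. BH rejects all of them if $m\ge2/(\alpha c_0)$. The theorem follows with $c=c_0/9$. ∎

### D.3 Proof of Theorem 10

We first choose a limiting null rejection probability with a strict maximum. By (S4), $\Psi$ is the Laplace transform of a nondegenerate distribution on $[1,\infty)$. So $\Lambda=-\log\Psi$ is strictly concave, with $\Lambda(0)=0$ and $\Lambda'\ge1$. For $\theta\ge1$ put

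$$\gamma_\theta(u)=\Lambda^{-1}(u+\log\theta),\qquad b_\theta(\tau)=\frac{\tau^a}{\Gamma(a)}\int_0^\infty u^{a-1}\Psi(\tau\gamma_\theta(u))\,du.$$

**Lemma S3.** For some $\theta>1$, the function $b=b_\theta$ has its unique maximum at $\tau=1$, and $b''(1)<0$.

*Proof.* Differentiation gives $b_\theta'(1)=\theta^{-1}\mathbb E[a-\gamma\Lambda'(\gamma)]$, where $\gamma=\gamma_\theta(X)$ and $X\sim p_1$. We have $\gamma\le\gamma\Lambda'(\gamma)<X+\log\theta$. Hence $b_\theta'(1)$ is continuous in $\theta$, positive at $\theta=1$, and negative for large $\theta$. Choose $\theta>1$ with $b'(1)=0$.

By Fubini's theorem, for a suitable $\kappa>0$,

$$b(\tau)-b(1)=\frac{\tau^{a+1/2}}{\Gamma(a+1)\sqrt\pi}\int_0^\infty\big\{(\Lambda(y)-\log\theta)_+^a-(\kappa y)^a\big\}\,y^{-1/2}e^{-\tau y}\,dy.$$

The integrand has the sign of the concave function $\Lambda(y)-\log\theta-\kappa y$, so it changes sign at most twice. A nonzero Laplace integral has no more real zeros in the interior of its domain, counted with multiplicity, than its integrand has sign changes (Pólya and Szegő, 1976, Part V, Chapter 1). Thus $\tau=1$ is the only zero, and it is exactly double. Finally $b(\tau)\to0$ as $\tau\to\infty$, because $\theta>1$, so the extremum is a maximum. ∎

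**Construction.** Put $t_0=\alpha r/\{(1-\alpha)n\}$ and $q=mt_0\asymp r/B$. Call a deterministic sequence *negligible* if it is $O(\ell^{-A})$ for every $A$, and let $\varrho$ denote any such sequence.

If no constant $C$ worked in the theorem, there would be a sequence of counterexamples with $m\to\infty$ and with $t_0$ and $1/q$ negligible. It therefore suffices to prove that $\mathrm{FDR}-\alpha\ge c\ell^{-7\nu}q^{-1/2}$ eventually along every such sequence.

Let $\lambda=\ell^{28}$ and $x_1=\ell^2/\lambda$. Each block has $m_1=\lceil\theta\lambda^aq\rceil$ *noisy* units with $\tau=1$, all of them null. The other units have $\tau=\lambda$. Both $w=m_1/m$ and $1/m_1$ are negligible. Put

$$\delta=q^{-1/8},\qquad\mathcal T=\{t:|t/t_0-1|\le\delta\}.$$

Steps 1–6 concern one block. We write $h=h(\widehat G,G_*)$, $\widehat F=F_{\widehat G}$, $A=A_{G_*,t_0}$ and $\widehat A_t=A_{\widehat G,t}$. The boundaries of these regions are $c_*$ and $\hat c_t$. Let $\mathcal E$ be the event on which:

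1. $h^2\le C\ell^3/m$.
2. $\tau_iX_i\le\ell^2$ for all $i$.
3. In each of three samples, the square roots of the count and of the expected count of every interval differ by at most $C\ell$. The samples are all the $X_i$, the noisy $X_i$, and the noisy $P_i$. For the last, expectations are conditional on $X_1,\dots,X_m$.

For item 3, cut the line into at most $m$ intervals of expected count one, and apply (S1) to their consecutive unions. Together with (S7) and a gamma tail bound, this gives $\mathbb P(\mathcal E^c)=o(m^{-2})$.

On $\mathcal E$, the NPMLE is supported on $\tau\ge\ell^{-2}$, and only noisy units can have $X_i>x_1$. All estimates below are uniform over $t\in\mathcal T$ and outcomes in $\mathcal E$.

**Step 1: the oracle region.** The posterior odds of $\tau=\lambda$ against $\tau=1$ are

$$\mathrm{od}(x)=\frac{(1-w)\lambda^a}{w}e^{-(\lambda-1)x}=\frac{1+o(1)}{\theta t_0}e^{-(\lambda-1)x},$$

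and $P_{G_*}(y\mid x)=\{\Psi(y)+\mathrm{od}(x)\Psi(\lambda y)\}/\{1+\mathrm{od}(x)\}$. Fix $y_0>0$ with $\theta\Psi(y_0)>1$. Then

$$P_{G_*}(y_0\mid x)\ge(1+c)\,t\quad\text{for all }x>0,\ t\in\mathcal T.\tag{S9}$$

In particular $c_*>y_0$, so $\Psi(\lambda c_*)\le e^{-\lambda y_0}=o(t_0)$. Solving for the boundary gives, uniformly in $u$,

$$\Psi(c_*(u/\lambda))=t_0+(1+o(1))\,\theta^{-1}e^{-u(1-1/\lambda)}.$$

Thus $c_*(u/\lambda)\to\gamma_\theta(u)$. For each fixed $\tau>0$ it follows that

$$\lambda^aQ_\tau(A)=\frac{\tau^a}{\Gamma(a)}\int_0^\infty u^{a-1}e^{-\tau u/\lambda}\,\Psi(\tau c_*(u/\lambda))\,du\to b(\tau).\tag{S10}$$

To justify the limit, use $\Psi(\tau y)\le e^{-\tau y}\le C_\tau\Psi(y)^{\tau/2}$. This bounds $\Psi(\tau c_*(u/\lambda))$ by $C_\tau(t_0^{\tau/2}+e^{-\tau u/4})$. The first term contributes $O(\lambda^at_0^{\tau/2})=o(1)$, and the second permits dominated convergence.

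**Step 2: the estimated region.** By (4) and (6), every Borel set $E$ satisfies

$$\big|\sqrt{Q_*(\widehat A_t\cap\{x\in E\})}-\sqrt{tF_*(E)}\,\big|\le2h.\tag{S11}$$

Apply this to $E=\{\hat c_t<c_{G_*,t}\}$ and to its complement. With (4) for $G_*$, this gives $Q_*(\widehat A_t\triangle A_{G_*,t})\le8h\sqrt t+8h^2$. Also $Q_*(A_{G_*,t}\triangle A)=|t-t_0|$, $wQ_1\le Q_*$ and $w\ge t$. Therefore

$$Q_1(\widehat A_t\triangle A)\le\varrho.\tag{S12}$$

Next take $E=\{\hat c_t<y_0\}$. By (S9) and (S11), $tF_*(E)\le Ch^2$, and hence $t\widehat F(E)\le Ch^2$. Define $\beta(\tau)=\lambda^aQ_\tau(\widehat A_t\cap\{y\ge y_0\})$. By (4),

$$\lambda^a(t-Ch^2)\le\int\beta\,d\widehat G.\tag{S13}$$

For fixed $\tau$, the ratio $dQ_\tau/dQ_1=\tau^{a+1/2}e^{(1-\tau)(x+y)}$ lies in $L^p(Q_1)$ for some $p>1$. Hölder's inequality, (S10) and (S12) give $\beta(\tau)\to b(\tau)$. Since $\tau^{-a-1/2}\beta(\tau)$ is the Laplace transform of a positive measure, all derivatives converge locally uniformly too. The same likelihood ratio gives

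$$\beta(\tau)\le\tau^{a+1/2}e^{-(\tau-1)y_0}\beta(1),\qquad\tau\ge1.\tag{S14}$$

**Step 3: two majorants.** For a small constant $\epsilon>0$ and $j\in\{0,1\}$, let

$$\varphi_j(x)=u_j+v_jx-j\epsilon e^{-x},\qquad\xi_j(x)=\varphi_j(x)\mathbf 1\{x>x_1\}.$$

Choose $u_j,v_j$ so that $\tau\mapsto\mathbb E_\tau\xi_j(X)$ has the same value and derivative as $\beta$ at $\tau=1$. Let $u_*+v_*a/\tau$ be tangent to $\mathbb E_\tau e^{-X}=\{\tau/(1+\tau)\}^a$ at $\tau=1$. Since $x_1\to0$ and $b'(1)=0$,

$$(u_j,v_j)=(b(1),0)+j\epsilon(u_*,v_*)+o(1).$$

We claim that $\epsilon$ can be fixed so that, eventually,

$$\beta(\tau)\le\mathbb E_\tau\xi_j(X)\quad\text{for all }\tau\ge1/4.\tag{S15}$$

By (S14) there is a constant $\bar\tau>1$ such that $\beta(\tau)\le\frac12b(1)e^{-\tau y_0/2}$ for $\tau\ge\bar\tau$. In that range, for small $\epsilon$,

$$\mathbb E_\tau\xi_j\ge\{u_j-|v_j|(x_1+a)-\epsilon\}\,\mathbb P_\tau(X>x_1)\ge\tfrac12b(1)e^{-\tau x_1}\ge\beta(\tau).$$

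On $[1/4,\bar\tau]$, Lemma S3 gives $b(1)-b(\tau)\ge c(\tau-1)^2$. The difference $\mathbb E_\tau\xi_j-\beta(\tau)$ therefore converges in $C^2$ to a function bounded below by $(c-C\epsilon)(\tau-1)^2$. The difference and its limit both vanish to first order at $\tau=1$, so they differ by $o(1)(\tau-1)^2$. This proves (S15).

It remains to handle $\tau<1/4$. With $x_2=\log m_1$,

$$m_1^{-1/4}\,\widehat G(\tau<1/4)\le\widehat F(X>x_2)\le2F_*(X>x_2)+2h^2\le\ell^C/m.$$

On the support of $\widehat G$ we have $\beta-\mathbb E_\tau\xi_j\le\lambda^a+C\ell^2$. Since $\ell^Cm_1^{1/4}=o(\sqrt{m_1})$, (S13) and (S15) yield

$$\lambda^amt\le m\int\xi_j\,d\widehat F+o(\sqrt{m_1}).\tag{S16}$$

**Step 4: the likelihood equations.** At a support point $\tau$, (S3) gives $D(\tau)=1$, $D'(\tau)=0$ and $D(\tau+1)\le1$. These treat the functions $1$, $x$ and $e^{-x}$ in turn, and together give

$$m\,\mathbb E_\tau\varphi_j\le\sum_i\varphi_j(X_i)\frac{p_\tau(X_i)}{f_{\widehat G}(X_i)}.$$

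Let $\varpi(x)$ be the $\widehat G$-posterior probability of $\{\tau\le\sqrt\lambda\}$. It is nondecreasing in $x$. Integrating the last display over $\tau\le\sqrt\lambda$ against $\widehat G$ gives

$$m\int\varpi\varphi_j\,d\widehat F\le\sum_i\varpi(X_i)\varphi_j(X_i).\tag{S17}$$

We now replace $\varpi$ by $\mathbf 1\{x>x_1\}$. Put $\omega(x)=|\mathbf 1\{x>x_1\}-\varpi(x)|$ and $s=\sqrt\lambda\,x_1=\ell^{-12}$. Then

$$\int\omega\,d\widehat F=\mathbb P_{\widehat G}(\tau\le\sqrt\lambda,\ X\le x_1)+\mathbb P_{\widehat G}(\tau>\sqrt\lambda,\ X>x_1).$$

For $\tau\le\sqrt\lambda$ we have $\mathbb P_\tau(X\le x_1)\le s$, so the first term is at most $2s\widehat F(X>x_1)$. The second is at most $\widehat F((x_1,s])+\mathbb P_1(X>\ell^2)$. Using $\widehat F\le2F_*+2h^2$ on these two sets gives $\int\omega\,d\widehat F\le Csw$.

On $\mathcal E$, the count of any interval $I$ differs from $m\widehat F(I)$ by at most $C\{(\ell^3m\widehat F(I))^{1/2}+\ell^3\}$. On each of $(0,x_1]$ and $(x_1,\ell^4]$, the functions $\omega$, $1$, $x/\ell^4$ and $e^{-x}$ are monotone with values in $[0,1]$. A product of two such functions is an average of indicators of intervals. Beyond $\ell^4$ there are no observations, and $\int_{x>\ell^4}(1+x)\,d\widehat F=o(1/m)$. By Jensen's inequality, the replacement changes the difference between the two sides of (S17) by at most

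$$C\ell^4\{(\ell^3s\,m_1)^{1/2}+\ell^3\}=o(\sqrt{m_1}).$$

With (S16), we conclude that

$$\lambda^amt\le\sum_{i\text{ noisy}}\xi_j(X_i)+o(\sqrt{m_1}),\qquad j=0,1.\tag{S18}$$

**Step 5: the bias.** Let $\zeta_0,\zeta_1,\zeta_2$ be the centered sums over the noisy units, divided by $\sqrt{m_1}$, of

$$\mathbf 1\{X_i>x_1\},\qquad X_i\mathbf 1\{X_i>x_1\},\qquad e^{-X_i}\mathbf 1\{X_i>x_1\}.$$

The sum in (S18) equals $m_1\beta(1)+\sqrt{m_1}(u_j\zeta_0+v_j\zeta_1-j\epsilon\zeta_2)$. Put $\zeta=\zeta_2-v_*\zeta_1$. Use $j=1$ when $\zeta>0$, and $j=0$ otherwise. This gives

$$m_1Q_1(\widehat A_t)\ge mt+\lambda^{-a}\sqrt{m_1}\,(\epsilon\zeta_+-\Xi),\tag{S19}$$

where $\Xi=C|\zeta_0|+o(1)(1+|\zeta_1|)$ does not depend on $t$. We have $\mathbb E\Xi^2\to0$ because $x_1\to0$. The variable $\zeta$ has a nondegenerate normal limit, so eventually $\mathbb E\zeta_+\ge c$.

**Step 6: from probabilities to counts.** Let $V_1(t)$ count the noisy units with $P_i\le t$. Its mean given the $X_i$ is $M(t)=\sum_{i\text{ noisy}}\Psi(\hat c_t(X_i))$.

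The functions $\Psi\circ\hat c_t$ and $\Psi\circ c_*$ are nonincreasing with values in $[0,1]$. Their difference is an average of signed indicators of intervals, whose average $p_1$-probability is $Q_1(\widehat A_t\triangle A)$. By (S12), item 3 and Jensen's inequality,

$$M(t)-m_1Q_1(\widehat A_t)=\sum_{i\text{ noisy}}\Psi(c_*(X_i))-m_1Q_1(A)+O(\varrho\sqrt{m_1}).$$

In particular $|M(t)-M(t_0)|\le\varrho m_1$. Item 3 for the p-values then gives

$$V_1(t)-M(t)=V_1(t_0)-M(t_0)+O(\varrho\sqrt{m_1}).$$

Adding the two displays, $V_1(t)=m_1Q_1(\widehat A_t)+\Upsilon+O(\varrho\sqrt{m_1})$. Here $\Upsilon$ does not depend on $t$, $\mathbb E\Upsilon=0$ and $\mathbb E\Upsilon^2\le2m_1$.

Absorb the last error into $\Xi$. Set $W=\Upsilon+\lambda^{-a}\sqrt{m_1}(\epsilon\zeta_+-\Xi)$ on $\mathcal E$, and $W=-m$ otherwise. By (S19) and $\mathbb P(\mathcal E^c)=o(m^{-2})$,

$$V_1(t)\ge mt+W\ \text{ for all }t\in\mathcal T,\qquad\mathbb EW\ge c\lambda^{-a/2}\sqrt q,\qquad\mathbb EW^2\le C\lambda^aq.\tag{S20}$$

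**Step 7: the false discovery rate.** Let $\overline W$ be the sum of $W$ over the $B$ blocks, and put $u=(\overline W-1)/r$. For $t\in\mathcal T$, at least $r+nt+\overline W$ of the limiting p-values are at most $t$.

Suppose $|\overline W|\le\delta r/2$, and let $k=\lfloor(r+\overline W)/(1-\alpha)\rfloor$. Since $1/r\le\delta/4$ eventually, $\alpha k/n\in\mathcal T$. Also $r+\alpha k+\overline W\ge k$, so $R\ge k$. Hence

$$\mathrm{FDP}\ge1-\frac rk\ge1-\frac{1-\alpha}{1+u}\ge\alpha+(1-\alpha)u-2u^2.$$

If $|\overline W|>\delta r/2$, then $|u|\ge\delta/4$, and so $20u^2/\delta^2\ge1+|u|$. In both cases,

$$\mathrm{FDP}\ge\alpha+(1-\alpha)u-20u^2/\delta^2.$$

Take expectations, using (S20) and $r\asymp Bq$:

$$\mathrm{FDR}-\alpha\ge c\lambda^{-a/2}q^{-1/2}-C\lambda^aq^{-3/4}.$$

The second term is of smaller order because $1/q$ is negligible. Since $\lambda^{a/2}=\ell^{7\nu}$, the theorem follows. ∎
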